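# Optimal Biopsy Decisions in Two-State Active Surveillance Are #P-Hard with a Binary Test

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of the finite-horizon partially observable Markov decision process (POMDP) that Li, Denton and Morgan proposed for timing prostate biopsies. Their approximations reach error $\varepsilon$ in time polynomial in the horizon and $1/\varepsilon$. We show that $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ unless every #P function is computable in polynomial time. With the horizon in unary and the parameters in binary, finding an optimal first action is #P-hard under Turing reductions, although the model is stationary and has two states, two actions and a binary test. Hardness persists in every neighborhood of every point of an explicit open set of models. For suitable reward weights, this set contains their MRI model of the Johns Hopkins cohort. It does not cover their PSA models. The bound is tight: a #P oracle suffices to compute an optimal policy for any number of test outcomes, and without the test the problem is solvable in polynomial time.

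*Keywords:* Active surveillance, Computational complexity, OR in medicine, Partially observable Markov decision process

## 1. Introduction

Men with low-risk prostate cancer are often monitored instead of treated. Under this strategy, called active surveillance (AS), biopsies are repeated to learn whether the cancer has become high-risk. A biopsy is burdensome and can miss a tumor. Its timing is therefore informed by a less invasive test, such as prostate-specific antigen (PSA) or magnetic resonance imaging (MRI).

Li et al. (2023) formulated this decision as a two-state POMDP, the AS-POMDP. One exact solution took them more than a day, so they developed two approximations on a grid of beliefs. The error of each is at most proportional to the mesh and to the square of the horizon. Could a better algorithm solve the model exactly, or converge exponentially faster? The classical hardness results for POMDPs do not settle this, because they store a hard problem in a growing state space. An AS-POMDP with a binary test is specified by five numbers, an initial belief and a horizon.

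We show that these few numbers suffice to make the biopsy decision #P-hard. A negative biopsy followed by a test result acts on the odds of high-risk cancer as one of two affine maps. Given a graph, we choose the two maps so that the test histories producing one particular belief update correspond to the independent sets of the graph. These histories create a kink in the boundary between biopsy and deferral, and the size of the kink reveals their number.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the lower and upper bounds, and Section 5 develops the properties behind them. Section 6 applies the bounds to published parameters, and Section 7 concludes. The longer proofs are in the Appendix.

## 2. Literature Review

### 2.1. Applications

POMDPs have been used to plan mammography (Ayer et al., 2012) and referral for prostate biopsy (Zhang et al., 2012). The AS-POMDP allows repeated biopsies that may miss the disease. De Angelis et al. (2022) found an optimal threshold rule for a related problem with Brownian observations and an infinite horizon. Li et al. (2023) established a control-limit property for special cases of their model and conjectured it in general.

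### 2.2. Methodology Literature

Finite-horizon POMDP value functions are piecewise linear (Smallwood & Sondik, 1973), and the general planning problem is PSPACE-complete (Papadimitriou & Tsitsiklis, 1987). Table 1 lists the closest lower bounds.

| References | Result | Difference from the present setting |
|---|---|---|
| Papadimitriou & Tsitsiklis (1987) | Hardness of POMDP planning | The number of states grows. |
| Blondel & Canterini (2003) | Undecidability for probabilistic automata of fixed size | Dozens of states and an unbounded horizon. |
| Jaax & Kiefer (2020) | Hardness of reachability with one affine register | The numbers of maps and control states grow. |
| Bhattacharyya et al. (2023) | #P-hardness of the total variation distance between product distributions | Viewed as a two-state decision problem, the test changes over time. |
| Liu (2026) | Hardness of choosing an exact Bayes action | The experiment is given by a sampling program. |

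*Table 1: Earlier lower bounds.*

Bhattacharyya et al. recover the mass of an atom by differencing sums of positive parts, and the last step of our reduction follows that idea. We also use a standard quadratic Sidon set in the style of Erdős & Turán (1941). Lemma 4 compares schedules through their cumulative counts, an idea familiar from Hajek (1985).

### 2.3. Contributions to the Literature

The main contribution is the lower bound. We know of no earlier hardness result for a stationary two-state POMDP with fixed numbers of actions and observations. The reduction needs no extreme parameter values, since it works arbitrarily close to a published calibration. We complement it with a matching upper bound and two polynomial cases.

## 3. POMDP Model Formulation

The model is that of Li et al. (2023), written in terms of costs.

*Decision Epochs and States.* At epochs $t=1,\dots,T$ the cancer is low-risk (LR) or high-risk (HR). After each epoch, LR progresses to HR with probability $p\in(0,1)$. The state HR is absorbing.

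*Actions and Observations.* The decision-maker defers or conducts a biopsy. A biopsy has no false positives and misses HR cancer with probability $\gamma\in(0,1)$. Detection ends the process. After the action, a free test returns $i\in\{1,\dots,m\}$ with probability $q_i^{\rm LR}>0$ or $q_i^{\rm HR}>0$, according to the state. All observations are independent given the states. PSA has $m=3$, MRI has $m=2$, and $m=1$ means that there is no test.

*Costs.* A biopsy costs $k\in(0,1)$. Each epoch in which HR cancer is present and remains undetected costs $c=1-k$. In the notation of Li et al., $k=-\eta$ and $c=-\theta$.

*Value Function.* Let $b<1$ be the probability of HR and let $y=b/(1-b)$. Let $W_t(y)$ be $1+y$ times the optimal expected cost from epoch $t$. Put $L_i=q_i^{\rm HR}/q_i^{\rm LR}$ and $\omega_i=(1-p)q_i^{\rm LR}$. The optimality equations are $W_{T+1}=0$ and

$$
\begin{aligned}
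W_t(y)&=\min\{D_t(y),\ k(1+y)+D_t(\gamma y)\},\\
D_t(y)&=cy+\sum_i\omega_iW_{t+1}\Big(\frac{L_iy+p}{1-p}\Big).
\end{aligned}\tag{1}
$$

The first term of the minimum corresponds to deferral. The advantage of a biopsy is

$$\Delta_t(y)=D_t(y)-D_t(\gamma y)-k(1+y).$$

A policy has scaled cost $\alpha^0+\alpha^1y$, where $\alpha^0$ and $\alpha^1$ are its expected costs for a patient who is currently LR and HR. Each term of the minimum in (1) is the lower envelope of finitely many such lines.

*Computational Problem.* The input to $\mathrm{BIOPSY}_m$ consists of rational parameters and a rational initial belief, in binary, and $T$, in unary. The output is any optimal action at epoch 1. If $d$ is a common denominator of the parameters, then every policy satisfies

$$\alpha^0,\alpha^1\in d^{-4T}\mathbb Z\cap[0,T].\tag{2}$$

## 4. Limits of Solution Methods

### 4.1. Lower Bound

For $m=2$, a model is a vector $(p,\gamma,k,q_2^{\rm LR},q_2^{\rm HR})$. Define

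$$\rho=\frac p{1-p},\qquad \lambda_i=\frac{\gamma L_i}{1-p},\qquad \kappa=(1-\gamma)c-k,\qquad z=\frac{k}{\kappa\rho}.$$

Let $\mathcal R$ be the open set of models that satisfy

- **(C1)** $\lambda_1\lambda_2<1<\lambda_2$;
- **(C2)** $\kappa>0$ and $k<p(1-\gamma)(1+\gamma c)$;
- **(C3)** $z>1/(1-\lambda_1)$.

Under (C1), a positive test together with progression outweighs a negative biopsy, but a positive and a negative round together lower high odds. Condition (C2) makes a biopsy optimal at every epoch other than the first and the last. Under (C3), the last decision still depends on the test results when the horizon is long.

The set $\mathcal R$ contains models with any given $p$ and $\gamma$. Indeed, $z=1$ corresponds to $k=p(1-\gamma)c$, which satisfies (C2). It suffices to increase $k$ slightly, take $L_2$ large, and then take $L_1$ small.

**Theorem 1.** *Fix a model in $\mathcal R$, with biopsy cost $k^\circ$, and fix $\varepsilon_0>0$. Then $\mathrm{BIOPSY}_2$ is #P-hard under polynomial-time Turing reductions. This holds even when all five parameters are restricted to lie within $\varepsilon_0$ of the fixed model and the initial belief within $\varepsilon_0$ of $k^\circ$.*

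**Corollary 1.** *Fix $m\ge2$. Unless every #P function is computable in polynomial time, no algorithm finds the optimal value within $\varepsilon$, or an $\varepsilon$-optimal first action, in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* Splitting a test outcome into several outcomes with the same likelihood ratio leaves (1) unchanged, so we may take $m=2$. By (2), the values of the two first actions are equal or differ by at least $2^{-\mathrm{poly}}$, where poly is a polynomial in the input length. By (1), these values follow from four optimal values for horizon $T-1$. Either algorithm would therefore solve $\mathrm{BIOPSY}_2$ in polynomial time. ∎

Theorems 1 and 2 of Li et al. give error $\varepsilon$ with $O(T^2/\varepsilon)$ beliefs per epoch. Corollary 1 rules out a polylogarithmic dependence on $1/\varepsilon$ for every algorithm, whether or not it uses a grid.

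### 4.2. Upper Bound

**Theorem 2.** *For all rational parameters and every $m$, an optimal policy and its value can be computed in polynomial time with a #P oracle. For $m=1$, no oracle is needed.*

Thus $\mathrm{BIOPSY}_m$ is polynomial-time Turing equivalent to #P for every $m\ge2$. In particular, Theorem 1 cannot be raised to PSPACE-hardness unless $\mathrm{PSPACE}=\mathrm P^{\#\mathrm P}$.

## 5. Structural Properties

### 5.1. The Annual Biopsy Regime

Let $m=2$, and measure odds in units of $\rho$ by setting $x=y/\rho$. A negative biopsy and test result $i$ send $x$ to $\phi_i(x)=\lambda_ix+1$.

We write a test history as a word $u=u_1\cdots u_n$ over $\{1,2\}$, with the most recent result first. Put $\pi_u=\prod_j\omega_{u_j}$ and $\phi_u=\phi_{u_1}\circ\dots\circ\phi_{u_n}$. Then $\phi_u(x)=A_ux+B_u$, where

$$A_u=\lambda_{u_1}\cdots\lambda_{u_n},\qquad B_u=\sum_{j=0}^{n-1}\lambda_{u_1}\cdots\lambda_{u_j}.\tag{3}$$

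Since $\omega_1+\omega_2=1-p$ and $\omega_1\lambda_1+\omega_2\lambda_2=\gamma$,

$$\sum_{|u|=n}\pi_u=(1-p)^n,\qquad \sum_{|u|=n}\pi_u\phi_u(x)=\gamma^nx+\sum_{j=0}^{n-1}\gamma^j(1-p)^{n-j}.\tag{4}$$

Define $G_n(x)=\sum_{|u|=n}\pi_u(\phi_u(x)-z)^+$ and $\xi_n=(1-\gamma^n)/(1-\gamma)$.

**Lemma 1.** *Assume (C2) and let $T=n+1\ge2$. A biopsy is optimal whenever $t<T$ and $b\ge p$. Moreover, $\Delta_1(\rho x)=\kappa\rho\,\Psi$, where*

$$\Psi=\xi_n(1+\rho z)x+\gamma^{n-1}x-z+G_n(x)-G_n(x/\gamma).\tag{5}$$

*Proof.* Since $\kappa>0$, every policy costs an HR patient at least $k+\gamma c$ in its first epoch. For $t<T$, all slopes of $D_t$ are therefore at least $c+k+\gamma c=1+\gamma c$. Hence

$$\Delta_t(y)\ge(1+y)\big[(1-\gamma)(1+\gamma c)b-k\big],$$

which is positive for $b\ge p$.

Every belief after epoch 1 is at least $p$, and $W_T(y)=cy-\kappa\rho(y/\rho-z)^+$. Backward induction in (1) now gives, for $t<T$,

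$$D_t(y)=\text{const}+e_ty-\kappa\rho\,G_{T-t}\big(y/(\gamma\rho)\big),$$

with $e_{T-1}=2c$ and $e_t=1+\gamma e_{t+1}$. Solving this recursion yields $(1-\gamma)e_1-k=(1-\gamma^n)c+\gamma^{n-1}\kappa$. Substituting $k=\kappa\rho z$ and $(1-\gamma)c=\kappa(1+\rho z)$ gives (5). ∎

When both maps contract strongly, (5) is easy to evaluate. Thus (C1) cannot simply be omitted from Theorem 1.

**Proposition 1.** *On any fixed compact set of models satisfying (C2), $\lambda_1<\lambda_2$ and $\lambda_1+\lambda_2<1$, the problem $\mathrm{BIOPSY}_2$ is solvable in polynomial time.*

*Proof.* By Lemma 1, it suffices to evaluate $G_n(x)$ for $0\le x\le1/\gamma$. Consider a prefix $u$ with $l$ letters still to be chosen. Its completions have values in the interval $\phi_u([\phi_1^l(x),\phi_2^l(x)])$. If this interval omits $z$, their total contribution is zero or follows from (4).

The intervals of $u1$ and $u2$ are disjoint if $\lambda_1\phi_2^{l-1}(x)<\lambda_2\phi_1^{l-1}(x)$. As $l\to\infty$, this inequality tends uniformly to $\lambda_1/(1-\lambda_2)<\lambda_2/(1-\lambda_1)$, which holds by assumption. So at most one prefix of each length needs expanding, until a bounded number of letters remain. ∎

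### 5.2. Histories with the Same Belief Update

Take a graph with vertices $1,\dots,\nu$ and edges numbered $1,\dots,\mu$, where $\mu\ge1$. Let $I$ be its number of independent sets. Computing $I$ is #P-hard (Valiant, 1979; Provan & Ball, 1983).

Put $s_i=i+2\nu i^2$ and $K=s_\nu+1$. For an integer $N\ge(2\mu+1)K$, define

$$v(X)=1+\sum_{e=1}^{\mu}\ \sum_{i\text{ an end of }e}X^{2Ke-s_i},\qquad r(X)=\sum_{i=1}^\nu X^{s_i}+\sum_{j=K}^{N-1}X^j.$$

Call a polynomial *binary* if its coefficients are 0 or 1. Both $v$ and $r$ are binary.

**Lemma 2.** *Exactly $I$ pairs of binary polynomials $(P,Q)$ with $\deg P<N$ and $\deg Q<K$ satisfy $P+vQ=r$.*

*Proof.* All nonzero exponents of $v$ exceed $K$. Comparing coefficients below degree $K$ therefore forces $Q=\sum_{i\in S}X^{s_i}$ for a vertex set $S$. As $\deg vQ<N$, the polynomial $r-vQ$ is binary exactly when $vQ$ is binary. This fails exactly when $s_i-s_j$ is a difference of two exponents of $v$ for some distinct $i,j\in S$.

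We have $|s_i-s_j|<K$, and two exponents of $v$ are this close only if they come from the same edge. Finally, $s_i-s_j=(i-j)(1+2\nu(i+j))$ determines $i-j$ by reduction modulo $2\nu$, and hence determines $(i,j)$. So $vQ$ is binary exactly when $S$ contains no edge. ∎

Let $E_N(P)$ be the word consisting of $N$ blocks, indexed from 0. Block $j$ is $21$ if the coefficient of $X^j$ in $P$ is 1, and $12$ otherwise. For a word $\sigma$ and an integer $M$, define

$$w(P,Q)=\sigma\,E_N(P)\,2^M\,E_K(Q),\qquad w^*=w(r,0),$$

where $2^M$ denotes a run of $M$ letters 2. These words have length $n=|\sigma|+2N+M+2K$.

**Lemma 3.** *Suppose that $\sigma$ ends in 1, that $M\ge4|\sigma|+4$ is a power of two, and that $N$ is odd. Let $\beta=2g/3^f\in(0,1)$, where $g$ is coprime to 6 and $3^f>(n+1)v(1)^{2n}$. Set*

$$\lambda_2=\big(v(\beta)\beta^{-N}\big)^{1/M},\qquad \lambda_1=\beta/\lambda_2.\tag{6}$$

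*Then exactly $I$ words $u$ of length $n$ satisfy $\phi_u=\phi_{w^*}$. They all contain the same number of 1s.*

The run $2^M$ multiplies the contribution of $Q$ by $v(\beta)$, so that $\phi_{w(P,Q)}$ depends only on $P+vQ$. The main work in the proof, given in the Appendix, is to exclude all words of other shapes.

### 5.3. Control-limit Policies

The upper bound uses the control-limit property for general parameters, so we include a proof.

**Lemma 4.** *For each $t$, either $\Delta_t<0$ everywhere, or $\Delta_t$ is strictly increasing and has a unique zero $y_t$.*

*Proof.* Let $l$ be the least positive integer with $\kappa'=l(1-\gamma)c-k>0$, and put $T'=T-l+1$. For $t>T'$, backward induction shows that $D_t$ is affine with slope $(T-t+1)c$. Hence $\Delta_t<0$.

Let $t\le T'$, and assume that threshold rules are optimal after $t$. From the same odds $y$, compare a biopsy at $t$ with deferral at $t$, each followed by those rules. Fix the test results and let all biopsies be negative. Let $U_s$ and $U'_s$ count the biopsies in epochs $t,\dots,s$ under the two policies.

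We claim that $U_s\ge U'_s$ for all $s$. This holds at $s=t$; suppose it holds up to $s$. If $U_s>U'_s$, it holds at $s+1$. Suppose instead that $U_s=U'_s$. The odds at $s+1$ under the first policy have the form

$$a\gamma^{U_s}+\sum_{j=t}^sa_j\gamma^{U_s-U_j},$$

with nonnegative coefficients that are the same for both policies. These odds are at least those under the second policy. So if the second policy conducts a biopsy at $s+1$, the first does too. This proves the claim.

For an HR patient, the biopsy costs telescope to $k(1-\gamma^{U_T})/(1-\gamma)$. No biopsy occurs after $T'$, so the expected cost of the first policy is

$$\frac{k}{1-\gamma}+\mathbb E\Big[c\sum_{s=t}^{T'-1}\gamma^{U_s}+\frac{\kappa'}{1-\gamma}\gamma^{U_{T'}}\Big],$$

where the test results are drawn independently from $q^{\rm HR}$. The same formula with $U'$ applies to the second policy. Except at finitely many $y$, these costs are the slopes of the two terms in (1). Since $U_t=1$ and $U'_t=0$, the claim gives $\Delta_t'(y)\ge\min\{(1-\gamma)c,\kappa'\}>0$. Finally, $\Delta_t$ is continuous and $\Delta_t(0)=-k$. ∎

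## 6. Results

For the Johns Hopkins cohort, Li et al. report $p=0.0691$, $\gamma=0.2816$ and initial belief $0.0583$. Their MRI experiment uses sensitivity and specificity $0.789$. Direct substitution shows that this MRI model belongs to $\mathcal R$ for all $k\in[0.051,0.062]$. These weights lie in the range $\theta\in[-1,-0.93]$ that they infer for the annual biopsy guideline.

For example, take $k=0.0583$. The upper bound on $k$ in (C2) is about $0.0628$, and $z\approx1.270$ exceeds $1/(1-\lambda_1)\approx1.088$. With this weight, Theorem 1 applies around the published initial belief as well. Table 2 compares three choices of test.

| Test | $\lambda_1$ | $\lambda_2$ | Complexity in a small neighborhood |
|---|---|---|---|
| None | – | – | Polynomial (Theorem 2) |
| PSA dichotomized at 4 ng/mL | 0.244 | 0.335 | Polynomial (Proposition 1) |
| MRI | 0.081 | 1.131 | #P-hard (Theorem 1) |

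*Table 2: The Johns Hopkins model with $k=0.0583$.*

## 7. Conclusions

Exact solution of the AS-POMDP is polynomial without a test and equivalent to #P once binary tests are allowed. The difficulty comes from the order of the test results. If $p=0$, the belief depends only on the counts of results and biopsies, so polynomially many beliefs are reachable for fixed $m$. Progression makes the order matter, and two affine maps can then encode any graph.

The result has two limitations. First, the reduction uses long horizons and parameters with polynomially many digits. It concerns exact or exponentially accurate solutions, and does not call into question the accuracy that Li et al. obtained in practice. Second, their four three-outcome PSA models have $\gamma L_i/(1-p)<1$ for every outcome, and Theorem 1 does not cover them. The complexity near those models remains open.

## Appendix

### Proof of Lemma 3

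By the rational root theorem, $\beta$ is not a root of any nonzero integer polynomial whose coefficients are smaller than $3^f$ in absolute value. We use this fact twice.

The slope of $\phi_{w(P,Q)}$ does not depend on $(P,Q)$. By (3) and (6), its intercept is a constant plus

$$A_\sigma(\lambda_2-\lambda_1)\big(P(\beta)+v(\beta)Q(\beta)\big).$$

As $\lambda_1<1<\lambda_2$, we have $\phi_{w(P,Q)}=\phi_{w^*}$ exactly when $P+vQ=r$. Lemma 2 gives $I$ such words, all with the same number of 1s. It remains to show that every word $u$ of length $n$ with $\phi_u=\phi_{w^*}$ has the form $w(P,Q)$.

*Step 1: Passing to polynomial identities.* The rational number $\lambda_2^M=v(\beta)\beta^{-N}$ has 2-adic valuation $-N$, which is coprime to $M$. Hence $\lambda_2$ has degree $M$ over $\mathbb Q$, and $1,\lambda_2,\dots,\lambda_2^{M-1}$ are linearly independent.

For a word $u$, let $d_j$ count the 1s among its first $j$ letters, and call $\ell_j=j-2d_j$ its *level* at time $j$. The levels form a walk from 0 with steps $\pm1$, and $\lambda_{u_1}\cdots\lambda_{u_j}=\beta^{d_j}\lambda_2^{\ell_j}$. For $h\in\mathbb Z$, define

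$$S_{u,h}(X)=\sum_{\substack{0\le j\le|u|\\ \ell_j\equiv h\ (\mathrm{mod}\ M)}}X^{d_j}\big(v(X)X^{-N}\big)^{(\ell_j-h)/M}.$$

By (3) and (6), $A_u+B_u=\sum_{h=0}^{M-1}S_{u,h}(\beta)\lambda_2^h$.

Let $u$ and $w$ have the same length, at most $n$, and suppose $\phi_u=\phi_w$. Equality of slopes shows that they contain equally many 1s, so their walks end at the same level. Linear independence gives $S_{u,h}(\beta)=S_{w,h}(\beta)$ for $0\le h<M$. The product $(X^Nv)^n(S_{u,h}-S_{w,h})$ is an integer polynomial with coefficients at most $(n+1)v(1)^{2n}$ in absolute value. It vanishes at $\beta$, so it is zero. Since $S_{u,h+M}=S_{u,h}X^N/v$, we obtain

$$S_{u,h}=S_{w,h}\quad\text{for all }h\in\mathbb Z.\tag{7}$$

This has the following consequence.

(∗) *Let $h$ lie between 0 and the final level. Suppose the walk of $w$ meets $h+M\mathbb Z$ only once, at level $h$ and time $j$. Then the same is true of $u$, with the same $j$.*

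Indeed, $S_{w,h}$ is a single monomial $X^d$, with $j=h+2d$. The walk of $u$ must visit level $h$, and this visit contributes 1 to $S_{u,h}(1)=1$. Every term of $S_{u,h}(1)$ is positive, so there are no other terms. The visit therefore contributes $X^d$ and occurs at time $j$.

*Step 2: The word $u$ begins with $\sigma$.* Let $\sigma$ contain $d^\sigma$ letters 1 and end at level $\ell^\sigma$. Put $h=\ell^\sigma+M/2$. The walk of $w^*$ stays in $[-|\sigma|,|\sigma|]$ during $\sigma$ and in $[\ell^\sigma-1,\ell^\sigma+M+1]$ afterward. Since $M\ge4|\sigma|+4$, it meets $h+M\mathbb Z$ only once, at level $h$ during the run $2^M$. Call this time $j_0$.

By (∗), both walks lie in $(h-M,h)$ before $j_0$ and in $(h,h+M)$ after $j_0$. Both have $d_{j_0}=d^\sigma+N$. For $h-M<h'\le h$, it follows that

$$S_{u,h'}=\sum_{j\le j_0,\ \ell_j=h'}X^{d_j}+v(X)\sum_{j>j_0,\ \ell_j=h'+M}X^{d_j-N},$$

and likewise for $w^*$. The second sum is divisible by $X^{d^\sigma}$. Comparing terms of lower degree in (7) shows that the two walks have the same points $(d_j,\ell_j)$ with $d_j<d^\sigma$.

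Each point determines its time $j=\ell_j+2d_j$. Because $\sigma$ ends in 1, these points of $w^*$ are exactly those with $j<|\sigma|$. So $u$ has the same first $|\sigma|-1$ letters as $\sigma$, and its next letter is 1.

*Step 3: The remaining letters.* Write $u=\sigma u'$ and $w^*=\sigma w'$. Then $\phi_{u'}=\phi_{w'}$, and both walks end at level $M$. Apply (∗) to this pair with $h=2$ and $h=M-2$. The walk of $u'$ visits level 2 only at time $2N+2$ and level $M-2$ only at time $2N+M-2$. It never visits $-2$ or $M+2$.

Before the first of these times it stays in $\{-1,0,1\}$. Between them it climbs at every step. After the second it stays in $\{M-1,M,M+1\}$. Hence $u'=E_N(P)\,2^M\,E_K(Q)$ for some binary $P$ and $Q$. ∎

### Proof of Theorem 1

We compute the number $I$ of independent sets using an oracle for the restricted problem. Implied constants depend only on the fixed model and $\varepsilon_0$. Graphs with boundedly many vertices are handled directly, so we assume that $\nu$ is large.

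*Step 1: Choices that do not depend on the graph.* We use $(\gamma,\rho,\lambda_1,\lambda_2,z,x)$ as coordinates for a model and an initial belief. The original quantities are rational functions of these coordinates:

$$p=\frac{\rho}{1+\rho},\qquad k=\frac{(1-\gamma)\rho z}{1+(2-\gamma)\rho z},\qquad b=\frac{\rho x}{1+\rho x},$$

$$\omega_2=\frac{\gamma-(1-p)\lambda_1}{\lambda_2-\lambda_1},\qquad \omega_1=1-p-\omega_2,\qquad q_i^{\rm LR}=\frac{\omega_i}{1-p},\qquad q_i^{\rm HR}=\frac{\omega_i\lambda_i}{\gamma}.$$

After moving the fixed model slightly and decreasing $\varepsilon_0$, we may assume that $\gamma$ is rational, that $\log\lambda_1/\log\lambda_2$ is irrational, and that $\gamma$ is not an integer power of $\lambda_1/\lambda_2$. We keep $\gamma$ fixed from now on.

At the belief $b=k^\circ$, the quantity

$$\Psi_\infty=\frac{(1+\rho z)x}{1-\gamma}-z=\frac{cy-k}{\kappa\rho}$$

vanishes. It is strictly increasing in $\rho$ when $x$ and $z$ are held fixed. We can therefore choose a small closed box $J_\rho\times J_\lambda\times J_z\times J_x$ around this point, with rational corners, such that:

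- all its points give models in $\mathcal R$ and meet the restrictions of the theorem;
- $\gamma$ is not an integer power of $\lambda_1/\lambda_2$ anywhere on $J_\lambda$;
- $\Psi_\infty$ is negative at the left end of $J_\rho$ and positive at the right end, uniformly over $J_z\times J_x$.

Suppose that $(\lambda_1,\lambda_2)\in J_\lambda$ satisfies (6), and let $w'=E_N(r)\,2^M\,E_K(0)$. By (3),

$$\phi_{w'}(x)\le(1+v(\beta))\frac{1+\lambda_2}{1-\beta}+\frac{v(\beta)}{\lambda_2-1}+v(\beta)x.$$

Since $1\le v(\beta)\le1/(1-\beta)$, this is at most a constant $C$ for $x\in J_x$, whatever the graph.

Next we choose $\sigma$. At the fixed model, put $x_\infty=1/(1-\lambda_1)$. Then

$$\phi_1^i\circ\phi_2^j(x_\infty)=x_\infty+\lambda_1^i(\lambda_2^j-1)\Big(x_\infty+\frac1{\lambda_2-1}\Big).$$

By irrationality, the products $\lambda_1^i\lambda_2^j$ with $i$ beyond any given bound are dense in $(0,\infty)$. By (C3), some $i$ and $j$ therefore place the displayed value in the interior of $J_z$. Also, $\phi_1^l\to x_\infty$ uniformly on $[0,C]$. For large $l$, the word $\sigma=1^i2^j1^l$ thus maps $[0,C]$ into the interior of $J_z$. By continuity this holds, with a fixed margin, for all $(\lambda_1,\lambda_2)$ in a small open disc $\Lambda$ in the interior of $J_\lambda$.

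Finally, fix positive rationals $\beta_0$ and $\alpha$ with $(\beta_0^{1+\alpha},\beta_0^{-\alpha})\in\Lambda$.

*Step 2: Encoding the graph.* Let $M$ be the least power of two with $\alpha M\ge(2\mu+1)K+1$. Let $N$ be an odd integer within 1 of $\alpha M$. Then $M\ge4|\sigma|+4$ for large $\nu$, and $\nu^3\le n=O(\nu^3\mu)$.

Take the least $f$ allowed by Lemma 3 and an admissible $\beta$ within $1/M$ of $\beta_0$. Formula (6) gives $\lambda_2=\beta_0^{-\alpha}+O(1/M)$, so $(\lambda_1,\lambda_2)\in\Lambda$. These two numbers are algebraic. They can be approximated to $j$ bits in time polynomial in $n$ and $j$.

*Step 3: Isolating the relevant histories.* For $|u|=n$ and $a\in\{0,1\}$, consider the affine function

$$g_{u,a}(x)=\phi_u(\gamma^{a-1}x)-\phi_{w^*}(x).$$

For $a=0$ its slope is nonzero, since $\gamma$ is not a power of $\lambda_1/\lambda_2$. For $a=1$ it vanishes identically for exactly $I$ words, by Lemma 3. These words have a common weight $\pi_*=\pi_{w^*}$.

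We use the following facts about the absolute logarithmic height (Bombieri & Gubler, 2006, Section 1.5). The height of a sum, product or quotient of two algebraic numbers is at most the sum of their heights plus $\log 2$. Taking an $M$th root divides the height by $M$. A reduced fraction has height at least the logarithm of its denominator. A nonzero algebraic number of degree at most $M$ and height $H$ has modulus at least $e^{-MH}$.

By (3) and (6), the coefficients of every $g_{u,a}$ lie in $\mathbb Q(\lambda_2)$ and have height bounded by a fixed polynomial in $n$. So does the root of every nonconstant $g_{u,a}$. Choose a rational $x\in J_x$ that has polynomial length but larger height than all these roots. Then every $g_{u,a}$ that is not identically zero is nonzero at $x$, and so

$$|g_{u,a}(x)|\ge\tau$$

for a computable $\tau=2^{-\mathrm{poly}(n)}$. We may assume $\tau\le2^{-n^2}$.

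Put $z_0=\phi_{w^*}(x)$. By Step 1, $z=z_0+\delta$ lies in $J_z$ for $|\delta|\le\tau$. We now fix $\lambda_1,\lambda_2,x$, take $T=n+1$, and regard $\Psi$ as a function of $(\rho,\delta)$. For $|\delta|\le\tau$, equation (5) becomes

$$\Psi(\rho,\delta)=\Psi^0(\rho,\delta)+I\,\pi_*(\rho)(-\delta)^+,\tag{8}$$

where $\Psi^0=\xi_n(1+\rho z)x+\gamma^{n-1}x-z+\Gamma$ and

$$\Gamma=\sum_{u:\,g_{u,1}(x)>0}\pi_u(\rho)\big(g_{u,1}(x)-\delta\big)-\sum_{u:\,g_{u,0}(x)>0}\pi_u(\rho)\big(g_{u,0}(x)-\delta\big).$$

The index sets do not depend on $\rho$ or $\delta$, so $\Psi^0$ is smooth.

On the box, the $\omega_i$ are smooth and bounded away from zero. Hence $|\partial_\rho^j\pi_u|=O(n^j\pi_u)$ for $j\le2$. Each factor $g_{u,a}(x)-\delta$ in $\Gamma$ lies in $[0,\phi_u(x/\gamma)]$. Let $\vartheta<1$ bound both $\gamma$ and $1-p$ on the box. By (4), the functions $\Gamma$ and $I\pi_*$, and their partial derivatives up to order two, are $O(n^3\vartheta^n)$.

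For large $n$, it follows that $\Psi(\cdot,\delta)$ changes sign on $J_\rho$, and that

$$\partial_\rho\Psi=\xi_nxz+O(n^3\vartheta^n)\tag{9}$$

is bounded below by a positive constant. So $\Psi(\cdot,\delta)$ has a unique zero $\rho(\delta)$, and $|\rho(\delta)-\rho(0)|=O(|\delta|)$.

*Step 4: Locating the zeros with the oracle.* Given a rational $\rho\in J_\rho$, round $\lambda_1,\lambda_2,z$ to $j$ bits. For large $j$ the result lies in the box and defines a rational instance, which we submit to the oracle.

By (5), $\Psi$ is $2^{O(n)}$-Lipschitz in the rounded coordinates. The answer "biopsy" therefore implies $\Psi(\rho,\delta)\ge-2^{O(n)-j}$, and the answer "defer" implies $\Psi(\rho,\delta)\le2^{O(n)-j}$. By (9), $j$ steps of bisection locate $\rho(\delta)$ within $2^{O(n)-j}$. This does not depend on how the oracle breaks ties.

*Step 5: Recovering the count.* Write $\rho_0=\rho(0)$ and $\rho_\pm=\rho(\pm\tau)$. Expand (8) around $(\rho_0,0)$, where $\Psi^0$ vanishes. The second derivatives of $\Psi^0$ are $O(1)$, and the terms linear in $\delta$ cancel in the sum

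$$
\begin{aligned}
0&=\Psi(\rho_+,\tau)+\Psi(\rho_-,-\tau)\\
&=\partial_\rho\Psi^0(\rho_0,0)\,(\rho_++\rho_--2\rho_0)+I\pi_*(\rho_0)\tau+O(\tau^2).
\end{aligned}
$$

Using (9) at $\delta=0$, we obtain

$$\widehat I:=\frac{\xi_nxz_0\,(2\rho_0-\rho_+-\rho_-)}{\tau\,\pi_*(\rho_0)}=\Big(I+O\big(\tau/\pi_*(\rho_0)\big)\Big)\big(1+O(n^3\vartheta^n)\big).$$

Here $\pi_*\ge2^{-O(n)}$, $\tau\le2^{-n^2}$, $I\le2^\nu$ and $n\ge\nu^3$. Hence $|\widehat I-I|<1/4$ for large $\nu$. By Step 4, we can evaluate $\widehat I$ within $1/4$ in polynomial time. Rounding to the nearest integer gives $I$. ∎

### Proof of Theorem 2

By Lemma 4, it is optimal to conduct a biopsy exactly when $y>y_t$, where $y_t=\infty$ for the epochs $t>T'$ identified in its proof. Each finite $y_t$ is the intersection of two policy cost lines with different slopes. By (2), it is a rational number whose length is bounded by a known polynomial in the input length.

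We compute the thresholds backward. Suppose those after epoch $t$ are known, and let $y$ be rational. Then $D_t(y)$ is a sum over the $m^{T-t}$ sequences of test results. Each summand is a nonnegative rational number, computable in polynomial time by following the threshold rules along that sequence. The summands have a common denominator of polynomial length.

After this denominator is cleared, the sum is a #P function. For $m=1$ it has a single term and needs no oracle. In either case we can evaluate $\Delta_t(y)$ exactly. Polynomially many bisection steps, followed by continued-fraction reconstruction, give $y_t$ exactly. Once all thresholds are known, (1) gives the optimal value at any rational initial belief. ∎
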